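# Weak-coupling reconstructibility from a maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between the units of a network are widely thresholded to guess which units interact. Lünsmann, Kirst and Timme showed that, for noise-driven linear units with diffusive coupling, this recovers every topology once the coupling is weak enough. Here we prove their theorem in three elementary steps, without a formula or a series for the covariance matrix. The stationarity condition, read at the largest and the smallest covariance, bounds all covariances, and two substitutions into the same condition finish the proof. The same idea shortens the proof for directed rings. It also gives an explicit range: an unweighted network of any size with in-degrees at most $K$ is reconstructible for all couplings $\alpha\le 1/(4K)$. This range is optimal up to a factor of two.

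## Introduction

The activity of the units in a network is often easier to record than the links between them. A common remedy is to declare two units linked when their correlation exceeds a threshold. This can fail even with unlimited data, since shared inputs and indirect paths also correlate units that are not linked [1–3]. Lünsmann, Kirst and Timme [1] found that, in diffusively coupled linear systems, all such failures vanish at weak coupling, whatever the topology.

Their proof writes the covariance matrix as an integral over all times of a product of two matrix exponentials, expands both exponentials, and integrates term by term. In full detail, this also requires an estimate of the remainder under the integral. Related series are derived in [4–6], and Hansen [6, Proposition 2.3] gives the convergence argument. Alternatively, one may invert the $N^2\times N^2$ linear system satisfied by the covariances [6, Section 1.1] and expand the inverse. Each of these routes first solves for the covariance matrix, and we know of no earlier proof that avoids doing so. Is that step needed, when we only want to know which entries are large?

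Here we show that it is not. We replace it by the classical discrete maximum principle [7], familiar also from consensus dynamics [8], which in this setting is a two-sentence observation. After proving the theorem, we use the same observation to treat rings and to say how weak the coupling must be. The main proof does not depend on these two additions.

## Model and Methods

As in [1], let $N$ units evolve according to

$$
\dot x_i=-x_i+\alpha\sum_{l}A_{il}(x_l-x_i)+\gamma\,\eta_i(t), \tag{1}
$$

with coupling strength $\alpha>0$, noise strength $\gamma>0$ and independent standard white noises $\eta_i$. The weights $A_{il}\ge0$, with $A_{ii}=0$, are arbitrary, so the network may be directed, weighted and disconnected. We write $k_i=\sum_l A_{il}$ for the weighted in-degrees and $K=\max_i k_i$. We denote the smallest positive weight by $a$, with $a=1$ if there are no links.

By Gershgorin's theorem, all eigenvalues of the drift matrix of (1) have real part at most $-1$. The process therefore has a unique stationary state, which is Gaussian with mean zero [9]. Its covariances and correlations are

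$$
\sigma_{ij}=\langle x_ix_j\rangle,\qquad C_{ij}=\frac{\sigma_{ij}}{\sqrt{\sigma_{ii}\sigma_{jj}}}. \tag{2}
$$

Two distinct units $i,j$ are *linked* if $A_{ij}+A_{ji}>0$. A threshold $\theta$ *reconstructs* the network if, among all pairs $i\neq j$, exactly the linked ones satisfy $C_{ij}>\theta$.

In the stationary state $\langle x_ix_j\rangle$ is constant in time, so Itô's product rule applied to (1) gives

$$
0=-2\sigma_{ij}+\alpha\sum_l\big[A_{il}(\sigma_{lj}-\sigma_{ij})+A_{jl}(\sigma_{il}-\sigma_{ij})\big]+\gamma^2\delta_{ij}.
$$

Put $S=2\sigma/\gamma^2$. Then $C_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$, and

$$
\boxed{\;S_{ij}=\delta_{ij}+\frac{\alpha}{2}\sum_l\big[A_{il}(S_{lj}-S_{ij})+A_{jl}(S_{il}-S_{ij})\big].\;} \tag{3}
$$

This is the usual Lyapunov equation, written entry by entry. The differences in it carry nonnegative coefficients, which add up to $\frac\alpha2(k_i+k_j)\le\alpha K$.

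## Results

### Weak coupling makes every topology reconstructible.

The main result of [1] reads as follows.

> **Theorem.** *For every network $A$ and all $i\ne j$,*
> $$C_{ij}=\frac{\alpha}{2}(A_{ij}+A_{ji})+\mathcal O(\alpha^2)\qquad(\alpha\to0). \tag{4}$$
> *In particular, there is $\alpha_c(A)>0$ such that the threshold $\theta=\alpha a/4$ reconstructs the network for all $0<\alpha<\alpha_c(A)$ and all $\gamma>0$.*

*Proof.* We read (3) three times.

1. At a largest entry of $S$, no difference in (3) is positive, so that entry is at most $1$. At a smallest entry, no difference is negative, so that entry is at least $0$.

2. All differences in (3) therefore lie in $[-1,1]$, and so $|S_{ij}-\delta_{ij}|\le\alpha K$ for all $i,j$.

3. Replacing $S$ by the identity matrix on the right of (3) thus changes each difference by at most $2\alpha K$. For $i\ne j$ this gives
$$\Big|S_{ij}-\frac\alpha2(A_{ij}+A_{ji})\Big|\le2\alpha^2K^2 .$$

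By step 2, $\sqrt{S_{ii}S_{jj}}=1+\mathcal O(\alpha)$, and (4) follows. So $C_{ij}/\alpha$ tends to a limit of at least $a/2$ for linked pairs and to $0$ for unlinked pairs. There are finitely many pairs, and $\gamma$ does not appear in (3). Hence $\theta=\alpha a/4$ reconstructs the network for all small $\alpha$. ∎

### Directed rings at arbitrary coupling.

A second result of [1] concerns rings, in which unit $i$ receives links of weight one from $i+1,\dots,i+k$ modulo $N$. We assume $k\ge1$ and $2k+1<N$, since for larger $k$ all pairs are linked.

> *Every such ring is reconstructible for every $\alpha>0$.*

The proof in [1] uses a Fourier transform and an infinite series of convolution powers. One can instead apply the idea of step 1 to differences of neighboring covariances.

*Proof.* For any network, collecting the terms $S_{ij}$ in (3) gives

$$
(2+\alpha k_i+\alpha k_j)\,S_{ij}=2\delta_{ij}+\alpha\sum_l\big(A_{il}S_{lj}+A_{jl}S_{il}\big), \tag{5}
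$$

the form used in the appendix of [1]. On a ring, rotation invariance and the symmetry of $S$ give $S_{i,i+n}=s_n$, with $s_n=s_{-n}=s_{N-n}$. Let $h=\lfloor N/2\rfloor$, so that $k<h$. Adding $\alpha s_n$ to both sides of (5) yields

$$
[2+\alpha(2k+1)]\,s_n=2\delta_{n0}+\alpha\sum_{l=-k}^{k}s_{n+l}\qquad(0\le n\le h).
$$

For $0\le n<h$, put $d_n=s_n-s_{n+1}$. Subtracting consecutive equations, as is done in [1] for $n=k$, we obtain

$$
[2+\alpha(2k+1)]\,d_n=2\delta_{n0}+\alpha(s_{n-k}-s_{n+k+1})=2\delta_{n0}+\alpha\sum_{m=p}^{q-1}d_m, \tag{6}
$$

where $p=|n-k|$ and $q=\min(n+k+1,\,N-n-k-1)$. Because $2\max(n,k)+1<N$, we have $0\le p<q\le h$. Moreover, $q-p\le 2k+1$.

Let $d$ be the smallest of the $d_n$. If $d<0$, then (6) gives $[2+\alpha(2k+1)]\,d\ge\alpha(2k+1)\,d$, that is, $d\ge0$, a contradiction. So all $d_n\ge0$. Now (6) at $n=0$ gives $d_0>0$. At $n=k$ we have $p=0$, so the sum contains $d_0$, and $d_k>0$. Thus

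$$
s_0>s_1\ge\dots\ge s_k>s_{k+1}\ge\dots\ge s_h\ge0 .
$$

The linked pairs are those at ring distance at most $k$. Hence $\theta=s_{k+1}/s_0$ reconstructs the ring. ∎

### How weak does the coupling need to be?

No estimate of $\alpha_c(A)$ for general networks is given in [1]. We obtain one by reading (3) at the largest *off-diagonal* entry. Suppose there is at least one link, and let $b$ be the largest weight.

> *The threshold $\theta=\alpha a/4$ reconstructs the network whenever $\alpha K\le a/(4b)$. For unweighted networks, $\theta=\alpha/4$ works whenever $\alpha\le1/(4K)$.*

*Proof.* Put $\varepsilon=\alpha K\le a/(4b)\le1/4$. By step 1, all entries of $S$ lie in $[0,1]$, so all terms in (5) are nonnegative. Taking $i=j$ gives

$$
S_{ii}\ge\frac1{1+\alpha k_i}\ge\frac1{1+\varepsilon}. \tag{7}
$$

Let $i,j$ be linked, say with $A_{ij}\ge a$. Keeping only the term $A_{ij}S_{jj}$ in (5), we find

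$$
C_{ij}\ge S_{ij}\ge\frac{\alpha a}{2(1+\varepsilon)^2}\ge\frac{8}{25}\,\alpha a>\theta .
$$

Next, let $M$ be the largest off-diagonal entry of $S$. At that entry, only the two differences in (3) that contain a diagonal entry can be positive. Each is at most $1$ and has a coefficient of at most $\alpha b/2$, so $M\le\alpha b$.

If $i,j$ are unlinked, only off-diagonal entries contribute to the right of (5). Therefore

$$
S_{ij}\le\frac{\alpha(k_i+k_j)}{2+\alpha(k_i+k_j)}\,M\le\frac{\varepsilon}{1+\varepsilon}\,\alpha b ,
$$

and (7) gives $C_{ij}\le\varepsilon\alpha b\le\theta$. ∎

The constant $1/4$ cannot be replaced by $1/2$. For all large $K$, there is an unweighted network with maximal in-degree $K$ that no threshold reconstructs at $\alpha=1/(2K)$ (see Appendix).

## Conclusions

Universal reconstructibility at weak coupling follows from the stationarity condition alone. That condition bounds the covariances, the bound forces them close to their uncoupled values, and inserting those values reveals the links. No integral representation, infinite series or matrix inverse is needed.

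The guaranteed range of couplings depends on the in-degrees and the spread of the weights, but not on the network size or the out-degrees. This is in line with the numerical finding of [1] that reconstruction quality responds to in-degrees and hardly at all to out-degrees. It also parallels a theorem of Bento and Montanari [2] for Ising models on undirected graphs of maximal degree $\Delta$, where thresholding succeeds for couplings below $\operatorname{artanh}(1/(2\Delta))$. For unweighted networks with dynamics (1), the best universal constant lies between $1/4$ and $1/2$. We have not determined it.

## References

1. B. J. Lünsmann, C. Kirst and M. Timme, Transition to reconstructibility in weakly coupled networks, *PLoS One* **12**, e0186624 (2017); arXiv:1707.02726.
2. J. Bento and A. Montanari, Which graphical models are difficult to learn?, arXiv:0910.5761 (2009).
3. F. Malizia, F. Battiston and A. Kirkley, Network reconstructability from dynamical correlations, arXiv:2612.22555 (2026).
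4. L. Barnett, C. L. Buckley and S. Bullock, Neural complexity and structural connectivity, *Phys. Rev. E* **79**, 051914 (2009).
5. G. Varando and N. R. Hansen, Graphical continuous Lyapunov models, arXiv:2005.10483 (2020).
6. N. R. Hansen, A trek rule for the Lyapunov equation, *Algebraic Statistics* **16**, 95–112 (2025); arXiv:2407.21223.
7. R. Courant, K. Friedrichs and H. Lewy, Über die partiellen Differenzengleichungen der mathematischen Physik, *Math. Ann.* **100**, 32–74 (1928).
8. L. Moreau, Stability of continuous-time distributed consensus algorithms, arXiv:math/0409010 (2004).
9. C. Gardiner, *Stochastic Methods: A Handbook for the Natural and Social Sciences* (Springer, 2009).

## Appendix: A Non-Reconstructible Network at $\alpha K=1/2$

We take the disjoint union of two unweighted networks, each of maximal in-degree $K$. The first has a strongly correlated unlinked pair, and the second has a weakly correlated linked pair. They evolve independently, so we may treat them separately. Fix $\varepsilon=\alpha K=1/2$ and let $K\to\infty$.

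### An unlinked pair with many common neighbors

Link $K+1$ units to each other in both directions, except for the pair $1,2$. Let $u$ be the all-ones vector and $v=e_1-e_2$. The Laplacian is

$$
L=\operatorname{diag}(k_i)-A=(K+1)I-uu^{\mathsf T}-vv^{\mathsf T}.
$$

Since $L$ is symmetric, (3) reads $2S+\alpha(LS+SL)=2I$. As $L$ is positive semidefinite, the only solution is

$$
S=(I+\alpha L)^{-1}=\frac{I+\alpha\,uu^{\mathsf T}+\beta\,vv^{\mathsf T}}{1+\alpha(K+1)},\qquad \beta=\frac{\alpha}{1+\alpha(K-1)} .
$$

The formula for the inverse is checked on $u$, on $v$ and on their orthogonal complement. Hence

$$
\frac{C_{12}}{\alpha}=\frac{1-\beta/\alpha}{1+\alpha+\beta}\longrightarrow\frac{\varepsilon}{1+\varepsilon}=\frac13 .
$$

### A link leaving a unit with many inputs

Let $K$ source units without inputs act on a unit $y$, and let $y$ act on one further unit $z$. For sources $w,w'$, equation (5) gives $S_{ww'}=\delta_{ww'}$, and then

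$$
\begin{aligned}
(2+\varepsilon)S_{yw}&=\alpha, &\qquad (1+\varepsilon)S_{yy}&=1+\varepsilon S_{yw},\\
(2+\alpha)S_{zw}&=\alpha S_{yw}, & (2+\alpha+\varepsilon)S_{zy}&=\alpha S_{yy}+\varepsilon S_{zw}.
\end{aligned}
$$

Thus $S_{yy}\to1/(1+\varepsilon)$ and $S_{zw}=\mathcal O(\alpha^2)$. Also $1/(1+\alpha)\le S_{zz}\le1$ by (5) and step 1. Therefore

$$
\frac{C_{zy}}{\alpha}\longrightarrow\frac{1}{(2+\varepsilon)\sqrt{1+\varepsilon}}=\sqrt{\frac{8}{75}}<\frac13 .
$$

For all large $K$, the unlinked pair $1,2$ is more strongly correlated than the linked pair $y,z$. Hence no threshold reconstructs the union.
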